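# How Many Same-Cluster Queries Must Be Adaptive?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of $n$ items into $k\ge3$ clusters can be learned with about $nk$ adaptive same-cluster queries, whereas a non-adaptive learner must query almost every pair. We ask how many adaptive queries remain necessary after one non-adaptive batch of size $Q$, when the oracle may lie $\ell$ times. We determine this number up to an absolute constant factor, for deterministic and randomized learners, for every $Q$ up to a constant fraction of the fully non-adaptive cost. For deterministic learners we also find the leading constant, both without lies and with many lies. Without lies and for large $k$, half of the queries of an optimal algorithm can be fixed in advance at no cost, and asymptotically no more.

## 1 Introduction

A same-cluster oracle reports whether two items lie in the same part of a hidden partition. DePavia, Medrano Martín del Campo and Tani [1] study exact recovery when the oracle is *$\ell$-faulty*, meaning that at most $\ell$ of its answers are lies. They point out that in laboratory applications a large parallel batch of experiments may be preferable to a smaller number of sequential ones, and they analyze both extremes. With $k\ge4$ clusters and no lies, an adaptive learner needs $n(k-1)-\binom k2$ queries, while a non-adaptive learner needs $\binom n2-1$.

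A laboratory can also run one batch and then resolve the remaining doubts one experiment at a time. This raises a question that, to our knowledge, has not been studied:

> After a batch of $Q$ queries, how many adaptive queries are still needed?

We call an algorithm of this form a *scheme*, and its adaptive queries *follow-ups*. The batch may repeat pairs, and the bound $\ell$ counts lies in both phases together. The hidden partition has exactly $k$ clusters, where $k$ is known and $3\le k<n$.

Let $\mathcal A_\ell(Q)$ be the least worst-case number of follow-ups of a correct deterministic scheme whose batch has at most $Q$ queries. Thus $\mathcal A_\ell(0)$ is the value of the Rényi–Ulam correlation clustering game of [1]. Define $\mathcal A^{\rm rand}_\ell(Q)$ in the same way for randomized schemes that always respect both budgets and succeed with probability at least $2/3$ against every $\ell$-faulty oracle.

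### 1.1 Background and Related Results

**Fully adaptive learning.** Liu and Mukherjee [2] proved that the algorithm of Reyzin and Srivastava [3] is exactly optimal without lies. Their argument uses uniquely colorable graphs, and we apply it to a subset of the items. Bounded lies were introduced for this problem in [1], and the same authors later found the optimal order of the adaptive query complexity [4].

**Few rounds.** Mazumdar and Saha [5] proved an $\Omega(n^2)$ non-adaptive lower bound by hiding small clusters beside one large cluster. Black, Mazumdar and Saha [6] determined the order of the error-free deterministic complexity for any constant number of rounds. Their approach pairs exhaustive queries inside blocks with Turán's theorem, as in Valiant's work on parallel comparisons [7].

We use all of these ideas, and they already suggest the order $n^2k^2/Q$ for $\mathcal A_0(Q)$. The exact results, the leading constants and the dependence on $\ell$ are the contributions of this paper. Chakrabarty, Dudeja and Saulpic [8] showed that randomization sharply reduces the number of *rounds* needed. We show that it reduces the number of *follow-ups* by at most a constant factor.

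**Tail adaptivity.** In property testing, algorithms in which only the last few queries are adaptive were considered by Canonne and Gur [9].

### 1.2 Our Results

Throughout, we write
$$L=\ell+1,\qquad N=\binom n2,\qquad b=\binom{k-1}2,\qquad R=n(k-1)-\binom k2 .$$
We begin with the error-free case, in which $R$ is the fully adaptive optimum.

**Theorem 1.**

1. *For every integer $0\le Q\le\binom k2\lfloor\frac{n-1}{k-1}\rfloor$, we have $\mathcal A_0(Q)=R-Q$.*
2. *For every $Q\ge k(n-1)/2$,*
$$\frac{bn^2}{2Q+n}-b-1\ \le\ \mathcal A_0(Q)\ \le\ \frac{bn^2}{2Q-2n}.$$
3. *Fix $k$ and an integer $A\ge0$. As $n\to\infty$, the smallest batch after which $A$ follow-ups suffice has size*
$$(1+o(1))\,\frac{N}{1+\lfloor A/b\rfloor}.$$

By parts 1 and 2 and monotonicity, if $k\to\infty$, $k=o(n)$ and $Q=o(n^2)$, then
$$\mathcal A_0(Q)\sim\begin{cases}nk-Q,&Q\le nk/2,\\[2pt] n^2k^2/(4Q),&Q\ge nk/2.\end{cases}$$
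So the total number of queries stays asymptotically optimal exactly as long as at most about half of them are in the batch. Part 3 describes a staircase at the other end: $b-1$ follow-ups save only $o(n^2)$ batch queries, while $b$ follow-ups halve the batch.

Our next result allows any number of lies.

**Theorem 2.** *For all $3\le k<n$, $\ell\ge0$ and $0<Q\le LN/6$, both $\mathcal A_\ell(Q)$ and $\mathcal A^{\rm rand}_\ell(Q)$ are*
$$\Theta\left(\min\Big\{nk,\frac{n^2k^2}{Q}\Big\}+\min\Big\{nL,\frac{n^2kL^2}{Q}\Big\}+k^2L\right),$$
*with absolute implied constants.*

The second term is the cost of certifying that individual items are placed correctly. It keeps the order $nL$ until $Q$ reaches about $nkL$, which is enough to repeat every query of the adaptive algorithm $L$ times. Beyond that point it depends quadratically on the number of lies. For fixed $k$ we determine this cost sharply.

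**Theorem 3.** *Fix $k\ge3$. If $n,\ell\to\infty$ and $Q=o(\ell n^2)$, then*
$$\mathcal A_\ell(Q)\sim\begin{cases}\dfrac{n\ell}2-\dfrac Q{k-1},&Q\le\dfrac{k-1+\sqrt{k-1}}4\,n\ell,\\[10pt]\dfrac{(k-2)\,n^2\ell^2}{16\,Q},&\text{otherwise.}\end{cases}$$

The curve has a corner where the two ranges meet. Before the corner, the hard partitions have $k-1$ equally large clusters and one singleton. After it, they have one large cluster, $k-2$ smaller ones and one singleton.

Finally, we locate the end of the trade-off.

**Proposition 4.** *We have $\mathcal A_\ell(LN-1)=0$. If $k\ge4$, then $\mathcal A_\ell(Q)>0$ for every $Q<LN-1$.*

For $\ell\ge1$, this corrects the non-adaptive value $(2\ell+1)(N-1)$ stated in [1, Lemma 10]. The proof is in Appendix A. All our schemes run in time polynomial in $n$ and $\ell$.

## 2 Technical Preliminaries

**Basic definitions.** The set of items is $V=[n]$. The answer $+1$ means "same cluster" and $-1$ means "different clusters". We write $x^+=\max\{x,0\}$. For a graph $G$ on $V$, we let $e(U)$ be the number of edges of $G[U]$. Any batch query can be postponed and asked as a follow-up instead.

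**Graph theory background.** We use three known results.

- *Unique colorings* ([10]; see [1, Appendix D] for this form). If $m>j$ and a graph on $m$ vertices has exactly one partition into $j$ nonempty independent sets, then it has at least $(j-1)m-\binom j2$ edges.
- *The adaptive lower bound* [2]. Every correct deterministic algorithm makes at least $R$ queries on some $k$-partition, even without lies.
- *The Erdős–Stone theorem* [11]. Fix $t,s\ge1$ and $\varepsilon>0$. For large $n$, every $n$-vertex graph with at least $(1-1/t+\varepsilon)N$ edges contains a complete $(t+1)$-partite subgraph with parts of size $s$.

**An auxiliary function.** For $x\ge0$, define
$$\psi(x)=\max_p\ \sum_{a=1}^{k-1}p_a(1-xp_a)^+,$$
where $p$ ranges over probability vectors of length $k-1$. This function is nonincreasing, and $\psi(x)\le\min\{1,k/(4x)\}$. The following lemma is proved in Appendix A.

**Lemma 5.** *We have $\psi(x)=1-\frac x{k-1}$ for $x\le\frac{k-1+\sqrt{k-1}}2$, and $\psi(x)=\frac{k-2}{4x}$ otherwise. In particular, for fixed $k$, we have $\psi(x)=\Theta(1/(1+x))$, and $\log\psi(x)$ is a Lipschitz function of $\log(1+x)$.*

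## 3 The Error-Free Regime

In this section we prove Theorem 1.

### 3.1 Upper Bounds

**Lemma 6.** *Let $X$ and $Y$ be disjoint sets, each containing at most one item from any cluster. If $X\cup Y$ is known to meet at most $j$ clusters, then $\binom j2$ queries determine the partition of $X\cup Y$.*

*Proof.* There is nothing to do if either set is empty. Otherwise take $y\in Y$ and compare it with the items of $X$. If $|X|=j$, then $y$ must match one of them, so one comparison can be omitted. This takes at most $j-1$ queries. Remove $y$ and its match, if any. The remaining items meet at most $j-1$ clusters, and we conclude by induction. ∎

Choose a hub $z$ and disjoint blocks $B_1,\dots,B_t\subseteq V\setminus\{z\}$. The batch queries every pair inside each $B_i\cup\{z\}$. This reveals the partition of each block and shows which of its items belong with $z$. All other items lie in at most $k-1$ clusters. Merging the blocks one at a time, by applying Lemma 6 to representatives, takes at most $(t-1)b$ follow-ups.

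For part 1, take $t=\lfloor\frac{n-1}{k-1}\rfloor$ blocks of size $k-1$, and place each leftover item with at most $k-1$ follow-ups. Since $\binom k2+b=(k-1)^2$, the total number of queries is at most
$$t\binom k2+(t-1)b+\big(n-1-t(k-1)\big)(k-1)=(n-1)(k-1)-b=R.$$
Postponing batch queries gives the bound for smaller $Q$.

For parts 2 and 3, split all of $V\setminus\{z\}$ into $t$ nearly equal blocks. The batch then has at most $n+n^2/(2t)$ queries. Take $t=\lceil n^2/(2Q-2n)\rceil$ for part 2 and $t=1+\lfloor A/b\rfloor$ for part 3.

### 3.2 Lower Bounds

The lower bound in part 1 is the adaptive lower bound. For the other parts, fix a correct scheme with at most $A$ follow-ups, and let $G$ be the simple graph of pairs in its batch.

**Lemma 7.** *If $G[U]$ is $(k-1)$-colorable, then*
$$A\ge(k-2)|U|-e(U)-b-1.$$
*The final $-1$ can be dropped when $|U|\ge k$.*

*Proof.* If $U=V$, then $A\ge R-e(V)\ge(k-2)n-b-e(V)$.

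Suppose that $k\le|U|<n$. The responder makes $V\setminus U$ one cluster and answers $-1$ to all batch queries inside $U$. Let $H$ be the graph of pairs inside $U$ that have been answered $-1$. A follow-up inside $U$ is answered $-1$ if this keeps $H$ $(k-1)$-colorable, and $+1$ otherwise.

A pair inside $U$ that is answered $+1$ is monochromatic in every $(k-1)$-coloring of $H$. Hence every partition of $U$ into $k-1$ nonempty independent sets of $H$, together with $V\setminus U$, agrees with all the answers. At least one such partition exists, and it must be unique when the scheme stops. Therefore $e(U)+A\ge(k-2)|U|-b$.

Finally, suppose that $|U|\le k-1$ and that $G[U]$ has $\mu$ non-edges. Then
$$(k-2)|U|-e(U)=\mu+\sum_{i=0}^{|U|-1}(k-2-i)\le\mu+b.$$
So it suffices to show $A\ge\mu-1$ when $\mu\ge1$. Extend $U$ to a set $U'$ of size $k$. The graph $G[U']$ is not complete, so it is $(k-1)$-colorable. The previous case gives $A\ge\binom k2-1-e(U')\ge\mu-1$. ∎

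*Proof of the lower bound in part 2.* We use a weighted form of the standard random-order argument for large degenerate induced subgraphs (compare [12]). Order $V$ uniformly at random, and let $\beta_v$ count the neighbors of $v$ that precede it. Then $\beta_v$ is uniform on $\{0,\dots,\deg v\}$.

Let $U=\{v:\beta_v\le k-2\}$. Greedy coloring shows that $G[U]$ is $(k-1)$-colorable. Also $e(U)\le\sum_{v\in U}\beta_v$, so
$$\mathbb E\big[(k-2)|U|-e(U)\big]\ge\sum_v\mathbb E\,(k-2-\beta_v)^+=\sum_vh(\deg v),$$
where $h(d)=k-2-d/2$ for $d\le k-2$, and $h(d)=b/(d+1)$ for $d\ge k-2$.

The function $h$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality, the last sum is at least $n\,h(2Q/n)=bn^2/(2Q+n)$. Lemma 7 completes the proof. ∎

*Proof of the lower bound in part 3.* Let $t=1+\lfloor A/b\rfloor$, and suppose that $G$ has at most $(1/t-\varepsilon)N$ edges. By the Erdős–Stone theorem applied to the complement of $G$, for large $n$ there are $t+1$ disjoint sets of size $k-1$ with no edges of $G$ between them. Their union $U$ induces a $(k-1)$-colorable graph, with $|U|\ge k$ and $e(U)\le(t+1)b$. Lemma 7 gives
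$$A\ge2(t+1)b-(t+1)b-b=tb>A,$$
a contradiction. ∎

## 4 Schemes in the Presence of Errors

We need two simple tools, both proved in Appendix A. The first is an adaptive bound of the kind obtained in [4]. The second extends the repetition argument of [1, Lemma 17].

**Lemma 8.** *The partition of any $m$ items can be learned with at most $m(k+L)+2k^2L$ adaptive queries.*

**Lemma 9.** *For every integer $w\ge1$, we have $\mathcal A_\ell(wQ)\le w\,\mathcal A_{\lfloor\ell/w\rfloor}(Q)+\ell$.*

The main scheme again queries all pairs inside blocks. A large class of mutually matching items is certified by the batch alone, and a small class needs only enough follow-ups to make up its deficit. Negative answers also count as evidence, because there are only $k$ clusters. Using them is what gives the sharp constant.

**Lemma 10.** *Let $1\le t\le n$ be an integer, and put $s=\lfloor n/t\rfloor$, $M=L+2$ and $m=\min\{n,tk+6\ell\}$. Then*
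$$\mathcal A_\ell\Big(\frac{n^2}{2t}\Big)\le\frac{nM}2\,\psi\Big(\frac sM\Big)+O\big(m(k+L)+k^2L\big).$$

*Proof.* Split $V$ into $t$ blocks of size $s$ or $s+1$, and query each pair inside a block once. This batch has at most $ns/2\le n^2/(2t)$ queries.

**Step 1: forming classes.** While some block contains a triple with exactly two positive answers, remove that triple. The removed triples are disjoint and each contains a lie, so this removes at most $3\ell$ items.

The positive answers now define an equivalence relation on what remains of each block. Keep its $k$ largest classes and remove the others. This removes as few items as possible subject to leaving at most $k$ nonempty classes. Deleting one endpoint of each lie would also leave at most $k$ such classes, so at most $\ell$ further items are removed in total.

Adding empty classes if necessary, each block now has classes $X_1,\dots,X_k$ of sizes $x_1\le\dots\le x_k$.

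**Step 2: certifying classes.** Put $y_1=x_2$, $y_2=x_1$, and $y_a=0$ for $a\ge3$. Then every class of the block other than $X_a$ has size at least $y_a$.

Accept all classes of size at most one. Arrange each other class $X_a$ in a cycle, counting the pair twice if $x_a=2$. Query every edge of this cycle
$$c_a=\big\lceil(L+1-x_a-y_a)^+/2\big\rceil$$
times. Then go through the distinct pairs of the cycle that received a negative answer. *Settle* each one by repeating it until one answer has appeared $L$ times; that answer must be true. As soon as a pair is settled as negative, reject the class and stop working on it. If this never happens, accept the class.

We claim that every accepted class lies inside one cluster. Suppose instead that an accepted class $X_a$ contains items $u,v$ from different clusters. Let $S$ be the part of $X_a$ in the cluster of $u$. We find three disjoint groups of lies.

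- At least $x_a-1$ batch queries join $S$ to $X_a\setminus S$, and all were answered $+1$.
- At least $2c_a$ cycle queries cross the same cut. All were answered $+1$, since otherwise the class would have been rejected.
- Choose $y_a$ disjoint sets, each containing one item from every other class of the block. Together with $u$ and $v$, each set has $k+1$ items, so two of them share a cluster. That pair is not $uv$, so the batch falsely answered $-1$ on it. Different sets give different pairs.

This makes at least $x_a-1+2c_a+y_a\ge L$ lies, a contradiction. The claim follows.

A rejected class of size $x$ contains at least $x-1\ge x/2$ false batch answers. Hence the rejected classes contain at most $2\ell$ items in total.

**Step 3: finishing.** Take one item from each nonempty accepted class, together with all removed items and all items of rejected classes. There are at most $m$ of these. Learning their partition by Lemma 8 determines the partition of $V$.

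**Counting follow-ups.** Each pair settled as positive has received a false $-1$. Each pair settled as negative received a false $+1$ in the batch. So at most $\min\{n,\ell\}\le m$ pairs are settled, at a cost of at most $mL+\ell$ queries.

It remains to count the cycle queries in a block $B$. Define $(z_1,\dots,z_{k-1})=(x_1+x_2,x_3,\dots,x_k)$. Since $c_a\le(M-x_a-y_a)^+/2$, their number is at most
$$\frac12\sum_{a=1}^{k-1}z_a(M-z_a)^+.$$
If $r$ items were removed from $B$, increase $z_1$ by $r$, so that the $z_a$ sum to $|B|$. The function $z(M-z)^+$ is $M$-Lipschitz on $[0,\infty)$. By the definition of $\psi$, the number of cycle queries in $B$ is therefore at most
$$\frac{|B|M}2\,\psi\Big(\frac{|B|}M\Big)+\frac{rM}2.$$
Summing over the blocks proves the lemma, since $|B|\ge s$ and at most $m$ items are removed. ∎

*Proof of the upper bound in Theorem 2.* If $Q\le n/2$, apply Lemma 8 with $m=n$. For larger $Q$, combine Lemma 10 with $\psi(x)\le\min\{1,k/(4x)\}$ and $s\ge n/(2t)$ to get
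$$\mathcal A_\ell\Big(\frac{n^2}{2t}\Big)=O\big(\min\{nk,tk^2\}+\min\{nL,tkL^2\}+k^2L\big).\tag{1}$$
If $n/2<Q\le n^2/2$, take $t=\lceil n^2/(2Q)\rceil\le n^2/Q$.

If $Q>n^2/2$, let $w=\lfloor2Q/n^2\rfloor$. Then $Q/n^2\le w\le L$ and $\lfloor\ell/w\rfloor+1\le2L/w$. Lemma 9 and (1) with $t=1$ give
$$\mathcal A_\ell(Q)=O\big(\min\{nL,kL^2/w\}+k^2L\big),$$
as required. ∎

## 5 Lower Bounds for Randomized Schemes

We now prove the lower bound in Theorem 2, one term at a time. Fix a randomized scheme with at most $A$ follow-ups, and let $\omega=Q/N\le L/6$. A uniformly random pair occurs in the batch at most $\omega$ times in expectation. We may assume that the scheme respects its budgets on every sequence of answers, and that the batch is answered in a fixed order.

**Lemma 11.** $A\ge\binom k2L/6$.

*Proof.* Choose a uniformly random $k$-set $U$ and a uniformly random pair $e\subseteq U$. The hidden clusters are $V\setminus U$, the pair $e$, and the remaining singletons. The oracle lies on the first $\ell$ queries to $e$ and is otherwise truthful.

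Compare this run with a reference run that uses the same coins but always receives $-1$ on $e$. Given $U$, the reference run does not depend on $e$. Its output is therefore correct with probability at most $1/\binom k2\le1/3$.

The two runs coincide unless the reference run queries $e$ at least $L$ times, so this event has probability at least $1/3$. The expected number of queries to $e$ in the reference run is at most $\omega+A/\binom k2$. Hence $L/3\le L/6+A/\binom k2$. ∎

**Lemma 12.** $A=\Omega(\min\{nL,n^2kL^2/Q\})$.

*Proof.* Let $x=\lfloor\min\{\frac{n-2}{k-2},\frac L{6\omega}\}\rfloor\ge1$. It suffices to show that $A\ge(k-2)xL/12$. For $x=1$ this follows from Lemma 11, so assume $x\ge2$.

Choose a uniformly random partition $\mathcal C$ consisting of $k-2$ clusters of size $x$, a singleton $\{z\}$, and one cluster containing the rest. Choose $v$ uniformly from the $k-2$ clusters of size $x$, and obtain $\mathcal C'$ by moving $v$ into the cluster of $z$. These two $k$-partitions disagree on a set $E_v$ of $x$ pairs, all containing $v$.

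Consider a truthful oracle for $\mathcal C$, and an oracle for $\mathcal C'$ that lies on the first $\ell$ queries to $E_v$. Run the scheme against both with the same coins. If the truthful run makes fewer than $L$ queries to $E_v$, the runs coincide and one of them fails. So it makes at least $L$ such queries with probability at least $1/3$.

By symmetry, the batch contributes at most $x\omega\le L/6$ of these queries in expectation. Each follow-up of the truthful run belongs to $E_v$ for at most two choices of $v$. Therefore
$$\frac L3\le\frac L6+\frac{2A}{(k-2)x}.\qquad∎$$

**Lemma 13.** $A=\Omega(\min\{nk,n^2k^2/Q\})$.

*Proof.* Let $j=k-1$ and $u=\lfloor\min\{n-k,j/(96\omega)\}\rfloor$. We show that $A\ge ju/48$. Together with Lemma 11, this gives $A=\Omega(k(u+k+1))$, which implies the claim. If $u<k$, the inequality already follows from Lemma 11, so assume $u\ge k$.

Choose $j$ anchors and $u$ further items uniformly at random, and let $U$ be the set of all of them. Make $V\setminus U$ one cluster. Assign each of the $u$ items independently to the cluster of a uniformly random anchor. The oracle is truthful. Let $q$ be $A$ plus the number of batch queries inside $U$. Then
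$$\mathbb Eq\le A+2\omega u^2\le A+ju/48.$$

Condition on the coins, the anchors and $U$, leaving $j^u$ equally likely partitions. Record the answers inside $U$ as bits, skipping any pair already connected by positive answers. The recorded positive answers form a forest on $U$ with at least $j$ components, so there are at most $u$ of them. After padding with zeros, the run is determined by a binary string of length $q$ with at most $u$ ones.

For $0<\theta\le1$, there are at most $\theta^{-u}(1+\theta)^q$ such strings. Taking $\theta=2/j$, the conditional success probability is at most $2^{-u}e^{2q/j}$. If $q\le ju/8$, this is at most $(e^{1/4}/2)^3<1/3$. Hence $q>ju/8$ with probability at least $1/3$. It follows that $\mathbb Eq\ge ju/24$, and so $A\ge ju/48$. ∎

Lemmas 11–13 complete the proof of Theorem 2.

## 6 The Leading Constant for Many Lies

In this section we prove Theorem 3, and implied constants may depend on $k$. Put $x=2Q/(nL)$, so that $x=o(n)$. By Lemma 5, it suffices to prove
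$$\mathcal A_\ell(Q)\sim\frac{nL}2\,\psi(x).$$

*Proof of the lower bound.* Fix a correct deterministic scheme with at most $A$ follow-ups, and a probability vector $p$ of length $k-1$. Choose distinct anchors $z_1,\dots,z_k$ uniformly at random. Every other item independently joins the cluster $C_a$ of $z_a$ with probability $p_a$, and $z_k$ remains alone. The oracle is truthful.

Let $v\in C_a\setminus\{z_a\}$. Moving $v$ to the cluster of $z_k$ gives another $k$-partition. It differs from the hidden one only on the pairs joining $v$ to $(C_a\setminus\{v\})\cup\{z_k\}$. The scheme must query these pairs at least $L$ times in total to exclude it. Let $d(v)$ count such queries in the batch. Each follow-up serves at most two items, so for every $I\subseteq[k-1]$,
$$2A\ge\sum_{a\in I}\ \sum_{v\in C_a\setminus\{z_a\}}\big(L-d(v)\big).$$

A given item lies in $C_a\setminus\{z_a\}$ with probability $p_a(n-k)/n$. Conditioned on this, any other item lies in $C_a\cup\{z_k\}$ with probability at most $p_a+2/(n-1)$. Taking expectations and writing $L'=L-2Q/N$, we obtain
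$$2A\ge(n-k)\sum_{a\in I}p_a\Big(L'-\frac{2Q}n\,p_a\Big).$$
Here $L'=(1-o(1))L$. Optimizing over $I$ and $p$ and applying Lemma 5 gives
$$A\ge\frac{(n-k)L'}2\,\psi\Big(\frac{2Q}{nL'}\Big)=(1-o(1))\,\frac{nL}2\,\psi(x).\qquad∎$$

*Proof of the upper bound.* Fix a large integer $D$ and let $w=\lceil L/D\rceil$. Then $wD\sim L$ and $\lfloor\ell/w\rfloor\le D-1$, so Lemma 9 gives
$$\mathcal A_\ell(Q)\le w\,\mathcal A_{D-1}(Q/w)+\ell.\tag{2}$$

Let $\sigma=\max\{2Q/(nw),\sqrt D\}$ and $t=\lceil n/\sigma\rceil$. Since $2Q/(nw)=(1+o(1))xD=o(n)$, we have $t\to\infty$ and
$$t=O\Big(\frac n{\sqrt D\,(1+x)}\Big),\qquad\frac{1+\lfloor n/t\rfloor/(D+2)}{1+x}=1+O(D^{-1/2})+o(1).$$

Apply Lemma 10 with this $t$ and with $D-1$ lies. By Lemma 5, its main term is
$$\big(1+O(D^{-1/2})+o(1)\big)\frac{nD}2\,\psi(x).$$
Once $t\ge D$, its error term is $O(tD)=O(n\sqrt D/(1+x))$.

The batch has size at most $n\sigma/2$, which exceeds $Q/w$ only if $\sigma=\sqrt D$. In that case $x=O(1)$, and postponing the entire batch also costs $O(n\sqrt D/(1+x))$.

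Since $\psi(x)=\Theta(1/(1+x))$, both errors are an $O(D^{-1/2})$ fraction of the main term. Moreover $\ell=o(nL\psi(x))$, because $x=o(n)$. Thus (2) yields
$$\mathcal A_\ell(Q)\le\big(1+O(D^{-1/2})+o(1)\big)\frac{nL}2\,\psi(x).$$
Letting $D\to\infty$ completes the proof. ∎

## 7 Conclusion and Future Directions

We determined how a non-adaptive batch trades against adaptive follow-ups in learning a partition. Querying all pairs inside blocks is optimal up to a constant factor throughout the range of Theorem 2. For deterministic schemes it also attains the leading constant in the regimes of Theorems 1 and 3.

Several questions remain. We do not know the leading constant for fixed $k$ and fixed $\ell\ge1$, or for randomized schemes. Theorem 2 also leaves open how the number of follow-ups falls to zero between $Q=LN/6$ and $Q=LN-1$. Finally, it would be interesting to know whether the exact equality $\mathcal A_0(Q)=R-Q$ can ever hold with $Q>k(n-1)/2$ when $n$ is large compared with $k$.

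## References

[1] A. F. DePavia, O. Medrano Martín del Campo and E. Tani. Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402, 2023.

[2] X. Liu and S. Mukherjee. Tight query complexity bounds for learning graph partitions. COLT, 2022.

[3] L. Reyzin and N. Srivastava. Learning and verifying graphs using queries with a focus on edge counting. ALT, 2007.

[4] A. F. DePavia, O. Medrano Martín del Campo and E. Tani. Optimal algorithms for learning partitions with faulty oracles. NeurIPS, 2024.

[5] A. Mazumdar and B. Saha. Clustering with noisy queries. NeurIPS, 2017.

[6] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. COLT, 2025.

[7] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.

[8] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

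[9] C. L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. CCC, 2017.

[10] S. Xu. The size of uniquely colorable graphs. *J. Combin. Theory Ser. B* 50, 1990.

[11] P. Erdős and A. H. Stone. On the structure of linear graphs. *Bull. Amer. Math. Soc.* 52, 1946.

[12] N. Alon, J. Kahn and P. D. Seymour. Large induced degenerate subgraphs. *Graphs Combin.* 3, 1987.

## A Deferred Proofs

**Proof of Proposition 4.** A batch suffices on its own exactly when any two distinct $k$-partitions disagree on at least $2\ell+1$ of its queries. Two such partitions disagree on at least two pairs, since neither refines the other. So it suffices to query one pair $\ell$ times and every other pair $L$ times, for a total of $LN-1$.

Conversely, let $k\ge4$, and let $e,f$ be distinct pairs with union $T$. Split $T$ into $e$ and singletons, or into $f$ and singletons. Complete both with the same partition of $V\setminus T$ into $k-|T|+1\ge1$ clusters. The resulting $k$-partitions disagree only on $e$ and $f$, so the multiplicities of these pairs sum to at least $2\ell+1$.

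If the smallest multiplicity $\mu$ is at least $L$, the batch has at least $LN$ queries. Otherwise it has at least $\mu+(N-1)(2\ell+1-\mu)\ge LN-1$. ∎

**Proof of Lemma 5.** The uniform vector shows that $\psi(x)\ge1-x/(k-1)$. If $x\ge(k-2)/2$, taking $p_1=\dots=p_{k-2}=1/(2x)$ shows that $\psi(x)\ge(k-2)/(4x)$.

For the upper bound, suppose first that every $xp_a\le1$. Then the sum equals $1-x\sum_ap_a^2\le1-x/(k-1)$. Otherwise at most $k-2$ terms are positive. If their coordinates have total mass $\rho\le1$, the sum is at most $\rho-x\rho^2/(k-2)$. This is always at most $(k-2)/(4x)$. When $x\le(k-2)/2$, it is also at most $1-x/(k-2)\le1-x/(k-1)$.

Hence $\psi(x)=1-x/(k-1)$ for $x\le(k-2)/2$, and beyond that point $\psi(x)$ is the larger of the two expressions in the statement. The linear one is at least the other exactly when $(2x-k+1)^2\le k-1$, which gives the formula. The last two assertions follow because $\psi$ is positive and continuous, is linear on a bounded interval, and is proportional to $1/x$ afterwards. ∎

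**Proof of Lemma 8.** Keep one representative of each cluster found so far. To place a new item $v$, go through the representatives cyclically, staying at the current one after a $+1$ and advancing after a $-1$. If some representative accumulates $L$ positive answers, put $v$ in its cluster. If every representative accumulates $L$ negative answers, make $v$ a new representative. Both conclusions are correct, since $L$ answers cannot all be lies.

There are at most $mL+\ell$ positive answers in total. Each of the at most $k$ items that become representatives receives at most $kL$ negative answers. For any other item, every complete pass through the representatives contains a lie. These items therefore receive at most $k(m+\ell)$ negative answers in total. The sum is at most $m(k+L)+2k^2L$. ∎

**Proof of Lemma 9.** Simulate a scheme that tolerates $\lfloor\ell/w\rfloor$ lies. Replace each query by repetitions until one answer has appeared $w$ times, and pass on that answer. For a batch query, put the first $w$ repetitions in the new batch and ask any others as follow-ups.

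Each wrong simulated answer uses $w$ lies, so there are at most $\lfloor\ell/w\rfloor$ of them. The number of repetitions beyond the first $w$ equals the number of minority answers, which is at most the number of lies told during that simulated query. These extra repetitions therefore total at most $\ell$. ∎
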